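\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\fus}{\texttt{fus}}
\newcommand{\bts}{\texttt{bts}}
\newcommand{\fcs}{\texttt{fcs}}
\newcommand{\tis}{\texttt{tis}}
\newcommand{\CZ}{C^{\mathbb{Z}}}
\newcommand{\val}{\mathit{val}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Where the Sticky Path Ends:\\ Decidability Thresholds for Fragments of Linear Datalog under Existential Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

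\begin{document}
\maketitle

\begin{abstract}
Which recursive queries can be answered under the standard decidable classes of existential rules? We settle this question for all fragments of linear Datalog that are closed under refinement, that is, under making copies of predicates and clauses. To every linear program we assign a computable level between 0 and 4, which describes the paths that its recursion can build. Entailment of the refinements of a program is decidable under finite unification sets exactly at level~0, under sticky rulesets exactly up to level~1, under rulesets with tree-interpretable universal models exactly up to level~2, and under bounded-treewidth, guarded or linear rulesets exactly up to level~3. Above each threshold, the problem is undecidable for a fixed refinement and a fixed ruleset. Each of these classes therefore has a unique largest decidable fragment of this kind. For sticky rulesets, it expresses precisely the unions of conjunctive path queries whose steps may refer to the quantified variables, and it excludes both nested path queries and paths over ternary predicates.
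\end{abstract}

\section{Introduction}

\emph{Existential rules} are a standard way of stating background knowledge about incomplete data. The basic reasoning task is \emph{query entailment}: does a query hold in every model of a database and a ruleset? For conjunctive queries (CQs), most decidable classes of rulesets belong to one of two families \citep{BLMS11}. In the first, universal models resemble trees. It includes guarded rules, bounded-treewidth sets (\bts) and finite-cliquewidth sets (\fcs). In the second, the rules can be compiled into the query. These are the finite unification sets (\fus), with \emph{sticky} rulesets \citep{CGP12} as a prominent subclass.

Graph databases call for queries that follow paths of unbounded length. Many languages serve this purpose: regular path queries (RPQs), their conjunctive two-way extension (C2RPQs), nested RPQs, and regular queries \citep{RRV17}. All of them can be expressed in \emph{linear Datalog}. It is natural to ask how much of linear Datalog each class of rulesets can support.

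For the first family, strong sufficient conditions are known. Monadically defined queries \citep{RK13} are decidable under \bts, and every query expressible both in Datalog and in monadic second-order logic (MSO) is decidable under \fcs{} and related classes \citep{FLOR23,FLOR25}. Tight complexity bounds are available for C2RPQs under guarded rules \citep{BBMT26} and for nested RPQs in description logics \citep{BCOS14}.

The second family was investigated by \citet{OR24}, whose paper is our starting point. They showed that RPQ entailment is undecidable under \fus{} and decidable under sticky rulesets. They also showed that the latter result fails once paths may use predicates of arity five, and they asked whether it extends to C2RPQs.

Each of these results concerns one query language. We classify all fragments of linear Datalog that satisfy one closure condition. A \emph{refinement} of a program is obtained by making copies of its predicates and clauses. Fragments that restrict only the shape of clauses, such as monadic, frontier-guarded or chain programs, are closed under refinement. We assign to each linear program a computable \emph{level} in $\{0,\dots,4\}$ and show that the level alone determines whether entailment of its refinements is decidable (Theorem~\ref{thm:main}):

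\begin{center}
\begin{tabular}{lcl}
\toprule
Rulesets & Decidable iff & The queries are then\\
\midrule
\fus & level $=0$ & unions of CQs\\
sticky & level $\le 1$ & unions of anchored path queries\\
tree-interpretable & level $\le 2$ & MSO-definable\\
\bts, guarded, linear & level $\le 3$ & MSO-definable on tree decompositions\\
\bottomrule
\end{tabular}
\end{center}

\noindent The tree-interpretable rulesets contain \fcs{} and \bts. Among the consequences are the following:
\begin{itemize}
\item Each of these classes has a unique largest decidable fragment of linear Datalog closed under refinement.
\item For sticky rulesets, that fragment properly extends unions of C2RPQs. This answers the question of \citet{OR24}. Nested RPQs and paths over ternary predicates are already undecidable.
\item For tree-interpretable rulesets, MSO-definability is necessary as well as sufficient for such a fragment to be decidable.
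\end{itemize}
The classification concerns fragments. An individual program of high level may still be decidable, for instance because it is equivalent to a CQ.

Several ingredients come from earlier work. Our lower bounds follow \citet{OR24} in reading runs of two-counter machines off the chase. Level~0 is close in spirit to the graph criteria for bounded recursion of \citet{Naughton89}. We apply Simon's factorization theorem to graphs of bounded pathwidth, as \citet{BP16} did, and level~3 uses the bramble argument of \citet{ST93}. Our decision procedure for sticky rulesets is independent of the one by \citet{OR24} and does not use finite controllability.

\section{Preliminaries}

\textbf{Instances and queries.} An \emph{instance} is a nonempty countable set of atoms of positive arity over constants and nulls. A \emph{database} is a finite instance without nulls. Homomorphisms fix constants. The \emph{Gaifman graph} of a set of atoms joins two distinct terms if they occur in a common atom. Queries are Boolean, and their variables range over the terms of the instance.

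\smallskip\noindent
\textbf{Existential rules and the chase.} A \emph{rule} is a constant-free sentence $\alpha(\bar x,\bar y)\to\exists\bar z.\,\beta(\bar y,\bar z)$, whose body $\alpha$ is a nonempty conjunction of atoms and whose head $\beta$ is an atom. A \emph{ruleset} is a finite set of rules. We write $\D,\R\models Q$ if $Q$ holds in all models of $\D$ and $\R$, finite or not. The \emph{chase} applies each rule once to each match of its body, in a fair order and with fresh nulls. It is a \emph{universal model}: a model that maps homomorphically into every model. Hence a query preserved under homomorphisms is entailed iff it holds in the chase.

\subsection{Classes of Rulesets}

A \emph{join variable} of a rule is one that occurs more than once in the body. A ruleset is \emph{joinless} if it has no join variables. It is \emph{sticky} if some predicate positions can be \emph{marked} so that, in each rule, every join variable and every variable at a marked body position occurs at a marked head position. It is \fus{} if for every union of CQs $Q$ there is a union of CQs that holds in exactly those $\D$ with $\D,\R\models Q$. Joinless rulesets are sticky, sticky rulesets are \fus, and entailment of unions of CQs is decidable under \fus{} \citep{CGP12,BLMS11}.

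A ruleset is \emph{linear} if each body is a single atom, and \emph{guarded} if each body has an atom containing all its variables. It is \bts{} (respectively \fcs) if every database has a universal model of finite treewidth (respectively cliquewidth). Linear rulesets are guarded, and guarded rulesets are \bts.

We call a ruleset \emph{tree-interpretable} (\tis) if every database has a universal model that is MSO-interpretable in some finite coloring of the infinite binary tree. This class contains \bts{} and \fcs; compare the finite-partitionwidth sets of \citet{FLOR25}. Every \fus{} ruleset with single-atom heads over predicates of arity at most two is \fcs{} \citep{FLOR23}.

A problem is decidable \emph{under} a class if some algorithm solves it whenever the input ruleset belongs to the class.

\subsection{Monadic Second-Order Logic}

We use two standard tools.

\smallskip\noindent
\textbf{Composition.} For a fixed signature and quantifier rank $r$, there are finitely many rank-$r$ MSO theories, each defined by a sentence. If two structures share only elements named by common constants, then the rank-$r$ theory of their union is computable from their rank-$r$ theories \citep{Makowsky04}.

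\smallskip\noindent
\textbf{Satisfiability.} MSO satisfiability is decidable over finite colorings of the infinite binary tree \citep{Rabin69}. Given $w$, it is also decidable over the finite structures, and over the countable structures, of treewidth at most $w$ \citep{Courcelle89,Courcelle90}.

\section{Programs and Their Levels}

\textbf{Programs.} A \emph{linear Datalog program}, or just \emph{program}, is a finite set of constant-free \emph{clauses}
\[
\p P(\bar u)\;\leftarrow\;\p P'(\bar v)\wedge\alpha_1\wedge\dots\wedge\alpha_m\qquad(m\ge0).
\]
The predicates $\p P,\p P'$ are \emph{intensional}. The atoms $\alpha_i$ are \emph{extensional} and refer to the instance. There are two special nullary intensional predicates: $\p{Goal}$ occurs only in heads and $\p{True}$ only in bodies. We require that no variable is repeated within $\bar u$ or within $\bar v$. This normal form is reached by introducing one predicate per pattern of equalities.

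A \emph{derivation} is a sequence of clauses leading from $\p{Goal}$ to $\p{True}$, in which the intensional body predicate of each clause is the head predicate of the next. Its \emph{expansion} is obtained by renaming the clauses apart, identifying the tuple $\bar v$ of each clause with the tuple $\bar u$ of the next, and collecting the extensional atoms. An instance satisfies a program if some expansion maps homomorphically into it. We assume that every clause occurs in a derivation.

\begin{definition}
A program $\Pi'$ is a \emph{refinement} of $\Pi$ if some map from the predicates of $\Pi'$ to those of $\Pi$ turns every clause of $\Pi'$ into a clause of $\Pi$. The map must preserve arities, respect the distinction between intensional and extensional, and fix $\p{Goal}$ and $\p{True}$.
\end{definition}

\subsection{Pumps and Strands}

A \emph{context} is a nonempty factor of a derivation, with variables identified as above. Its \emph{upper tuple} $\bar u$ comes from its first head, and its \emph{lower tuple} $\bar v$ from its last intensional body atom. A context is a \emph{pump} if these two atoms have the same predicate and $u_i=v_j$ holds only when $i=j$. The variables common to both tuples are its \emph{parameters}. Powers of pumps are pumps.

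For a pump $C$, let $G(C)$ be the Gaifman graph of its extensional atoms, taken on all variables except the parameters. Arrange copies of $G(C)$ in a two-way infinite row, and identify the lower tuple of each copy with the upper tuple of the next. We denote the resulting graph by $\CZ$. The vertices shared by two consecutive copies form an \emph{interface}. Each vertex lies in one copy or in two consecutive ones, so degrees are finite. The \emph{shift} is the automorphism taking each copy to the next.

\begin{definition}
A \emph{strand} is an induced two-way infinite path in $\CZ$ that is mapped onto itself by a positive power of the shift. The \emph{level} of a program is the largest $\ell$ such that, for one of its pumps $C$, the graph $\CZ$ contains
\begin{itemize}
\item[$\ell=1$:] a strand;
\item[$\ell=2$:] a strand, and a vertex outside the strand that is adjacent to it;
\item[$\ell=3$:] two disjoint strands;
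\item[$\ell=4$:] two \emph{remote} strands, that is, disjoint strands with no edge between them.
\end{itemize}
If there are no strands, the level is $0$.
\end{definition}

\begin{example}\label{ex}
Complete each clause below to a program by adding $\p{Goal}\leftarrow\p P(\bar x)$ and $\p P(\bar x)\leftarrow\p{True}$.
\begin{align*}
\p P(x)&\leftarrow\p P(y)\wedge\p E(x,y)&&\text{level 1}\\
\p P(x)&\leftarrow\p P(y)\wedge\p E(x,y)\wedge\p U(y,z)&&\text{level 2}\\
\p P(x)&\leftarrow\p P(y)\wedge\p T(x,y,z)&&\text{level 2}\\
\p P(x,x')&\leftarrow\p P(y,y')\wedge\p E(x,y)\wedge\p E(x',y')\wedge\p F(y,y')&&\text{level 3}\\
\p P(x,x')&\leftarrow\p P(y,y')\wedge\p E(x,y)\wedge\p E(x',y')&&\text{level 4}
\end{align*}
The refinements of the first three programs are, respectively, RPQs, nested RPQs whose tests are single edges, and RPQs over ternary predicates.
\end{example}

\begin{theorem}\label{thm:main}
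The level $\ell$ of a linear Datalog program $\Pi$ is computable. Entailment of refinements of $\Pi$ is decidable
\begin{enumerate}
\item under \fus{} iff $\ell=0$;
\item under sticky rulesets iff $\ell\le1$;
\item under \tis{} iff $\ell\le2$, and likewise under \fcs{} when the extensional predicates have arity at most two;
\item under \bts{} iff $\ell\le3$, and likewise under guarded and under linear rulesets.
\end{enumerate}
In each positive case, one algorithm works for all programs of the permitted levels. In each negative case, the refinement and the ruleset can be fixed.
\end{theorem}

Every pump of a refinement has the same graph as some pump of $\Pi$, so refinement never raises the level. This gives the following consequence.

\begin{corollary}
For each class in Theorem~\ref{thm:main} (for \fcs, over arity at most two), the programs of the permitted levels form the largest set of programs that is closed under refinement and has decidable entailment.
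\end{corollary}

The rest of this section shows that levels are computable. Section~\ref{sec:undec} proves the negative statements, and Sections~\ref{sec:tree} and~\ref{sec:sticky} prove the positive ones.

\subsection{Finding Strands}

A \emph{crossing} of a pump $C$ is a path in $G(C)$ from a variable of the upper tuple to a variable of the lower tuple. Two crossings are \emph{remote} if they are disjoint and no edge joins them.

\begin{lemma}\label{lem:strands}
Let $C$ be a pump.
\begin{enumerate}
\item Every infinite component of $\CZ$ contains a strand.
\item $\CZ$ has a strand iff every power of $C$ has a crossing. The same equivalence holds for two disjoint ones, and for two remote ones.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a two-way infinite path \emph{periodic} if a positive power of the shift maps it onto itself. We first show that every periodic path $(p_i)_{i\in\mathbb Z}$ has a strand among its vertices. That power of the shift acts as a translation $i\mapsto i+\lambda$, and we may assume $\lambda>0$. Let $f(i)>i$ be the largest index of a neighbor of $p_i$ on the path. Since $f(i+\lambda)=f(i)+\lambda$, there are $i$ and $m\ge1$ with $f^m(i)\equiv i\pmod\lambda$. Extend $p_i,p_{f(i)},\dots,p_{f^m(i)}$ periodically in both directions. Each vertex is followed by its farthest forward neighbor, so this path is induced.

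(1) The component contains two distinct vertices that are shifts of each other. Take a shortest path between any two such vertices of the component. No other pair of its vertices is related by a shift, so its translates concatenate to a periodic path.

(2) A strand meets every interface and hence contains a crossing of any number of consecutive copies. For the converse we treat two crossings; the case of one is the same.

Take a red and a blue crossing of $C^n$, directed from the upper to the lower tuple. Attribute each of their edges to one copy containing that edge. The \emph{record} of a copy consists of the colors of its vertices and the directed edges attributed to it. For large $n$, two copies $1<i<j<n$ have the same record. Cover $\CZ$ periodically with the records of the copies $i,\dots,j-1$.

Any two consecutive copies now look like two consecutive inner copies of $C^n$. Thus the colors are consistent, each colored vertex has exactly one incoming and one outgoing edge, and red and blue remain non-adjacent if they were so before. The red edges form directed cycles and two-way infinite paths. At each interface, they pass from the earlier copy to the later one exactly once more often than in the opposite direction, as the red crossing did. Cycles contribute zero to this count, so there is an infinite red path. It contains two vertices that differ by a multiple of the period, and is therefore periodic. The same holds for blue.
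\end{proof}

\subsection{Types of Contexts}

The \emph{type} of a context consists of its two end predicates and the rank-$r$ MSO theory of its Gaifman graph, with the two tuples as constants. We choose $r$ large enough that the type determines the equalities between tuple entries and, for a pump $C$,
\begin{itemize}
\item which tuple entries are connected in $G(C)$;
\item whether $C$ has a crossing, two disjoint crossings, or two remote crossings;
\item whether the triple $(C,C,C)$ \emph{branches}.
\end{itemize}
Here a triple $(C_1,C_2,C_3)$ of pumps with the same predicate and parameter positions branches if, in $G(C_1C_2C_3)$, some variable of $C_2$ has degree at least three and is connected to the upper or the lower tuple. All these are MSO properties of the graph of $C$.

By composition, the types form a computable finite semigroup, with a zero for sequences of clauses that do not fit together. A context of idempotent type is a pump, because an idempotent partial injection is a partial identity.

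\begin{lemma}\label{lem:types}
\begin{enumerate}
\item The level is at least $1$, at least $3$, or equal to $4$ iff some context of idempotent type has, respectively, a crossing, two disjoint crossings, or two remote crossings.
\item Some strand has an outside neighbor iff some triple of contexts of one idempotent type branches. The three contexts can then be chosen equal.
\end{enumerate}
In particular, the level is computable.
\end{lemma}
\begin{proof}
Every pump has a power of idempotent type, and this power yields the same infinite graph. A context of idempotent type has the same type as all its powers. So (1) follows from Lemma~\ref{lem:strands}.

For (2), a strand with an outside neighbor has a vertex of degree at least three, so $(C,C,C)$ branches for an idempotent power $C$ of the pump. Conversely, let $(C_1,C_2,C_3)$ branch at a variable $v$, connected, say, to the upper tuple. Put $C=C_1C_2C_3$. For each $m$, the context $C^mC_1$ has the type of $C_1$, so $v$ is connected to the upper tuple of $C^mC$. Hence $v$ lies in an infinite component of $\CZ$. That component contains a strand. It is larger than the strand, since strands are induced and $v$ has degree at least three.
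\end{proof}

Let $H_0$ be the set of clauses. Let $H_{h+1}$ consist of the contexts that lie in $H_h$, in $H_hH_h$, or in $K^+$, where $K$ is the set of all contexts in $H_h$ of some one idempotent type. These sets are regular languages of clauses. The factorization theorem of \citet{Simon90} says that $H_h$ contains all contexts when $h$ is nine times the size of the semigroup.

\section{Undecidability above the Thresholds}\label{sec:undec}

\begin{theorem}\label{thm:undec}
Let $\Pi$ have level $\ell\ge1$. There are a refinement $\Pi'$ and a ruleset $\R$ such that it is undecidable, given $\D$, whether $\D,\R\models\Pi'$. One can choose $\R$ to be \fus. If $\ell\ge2$, one can choose it sticky. If $\ell\ge3$, one can choose it joinless and \tis, and also \fcs{} when the extensional predicates have arity at most two. If $\ell=4$, one can choose it linear.
\end{theorem}

\noindent
\textbf{Two-counter machines.} A transition $(q,i,\p O,q')$ leads from state $q$ to state $q'$ and changes counter $i\in\{1,2\}$ from $a$ to $b$, provided that $\p O(a,b)$ holds. Here $\p O$ is the successor relation $\p{Succ}$, its converse $\p{Pred}$, or $\p{Zero}=\{(0,0)\}$. We fix a machine $\mathcal M$ for which it is undecidable, given $n$, whether the state $q_{\mathrm{halt}}$ is reachable from the configuration $(q_0,n,0)$ \citep{Minsky67}. We assume that $\mathcal M$ halts only with both counters zero.

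All reductions use the database
\[
\D_n=\{\p{Succ}(j,j+1)\mid 0\le j\le n\}\cup\{\p{Zero}(0,0),\ \p{In}(0,n)\}
\]
and the two \emph{number rules}
\[
\p{Succ}(x,y)\to\exists z.\,\p{Succ}(y,z),\qquad \p{Succ}(x,y)\to\p{Dom}(x).
\]
In the chase, the $\p{Succ}$-atoms form a tree with root $0$, in which an infinite branch passes through $n$. Each term of the tree represents its depth. In rules, $\p{Pred}(x,y)$ abbreviates $\p{Succ}(y,x)$.

\subsection{Sending Values along Strands}

Let $C$ be a pump witnessing one of the four conditions in the definition of the level. After replacing $C$ by a power, the shift itself preserves the one or two strands involved. Direct each strand along the shift and choose one period of it. Call the first edge of that period \emph{active} and the others \emph{passive}. For the second condition, choose the period so that the active edge ends in a vertex with an outside neighbor, and call the edge to that neighbor the \emph{tooth}.

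Assign each of these edges to an atom occurrence containing both its ends, and extend the assignment by the shift. We say that the occurrence \emph{holds} the edge. Every copy of $C$ then holds exactly one active edge of each strand. Since strands are induced, an atom contains at most two vertices of a strand. Fix $d$ such that the passive edges and the tooth following the active edge of copy $j$ are held by copies at distance less than $d$ from $j$.

A \emph{labeled copy} of $C$ prescribes a binary relation, possibly equality, for each of its active edges. The \emph{blank copy} prescribes none. In each such copy, we give every extensional atom occurrence a fresh predicate and add one \emph{defining rule} for it, as follows.
\begin{itemize}
\item The head is the renamed atom.
\item If the occurrence holds a passive edge, or an active edge labeled by equality, the two ends of that edge are identified throughout the rule.
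\item The body contains the prescribed relation for each other labeled active edge held by the occurrence, the atom $\p U(x,y)$ if it holds a tooth from $x$ to $y$, and $\p{Dom}(x)$ for each remaining variable $x$.
\end{itemize}

Fix contexts $A$ and $B$ such that all $AC^mB$ are derivations. Their atoms also get fresh predicates, with defining rules that use only $\p{Dom}$. Given a regular language $W$ of labeled copies, there is a refinement $\Pi_W$ whose derivations consist of $A$, then $d$ blank copies, a word of $W$, another $d$ blank copies, and $B$. To obtain it, use the states of a finite automaton as copies of the intensional predicates.

In the following observation, the fresh predicates are derived only by their defining rules, and all terms in the prescribed relations and in $\p U$ satisfy $\p{Dom}$.

\begin{observation}\label{obs:wire}
The expansion for a word of $m$ labeled copies maps into the chase iff the following holds for each strand, with prescribed relations $\p O_1,\dots,\p O_m$. There are $\p{Dom}$-terms $t_0,\dots,t_m$ with $\p O_j(t_{j-1},t_j)$ for all $j$ and, if there is a tooth, each $t_j$ has a $\p U$-successor.
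\end{observation}
\begin{proof}
A homomorphism is exactly an assignment of $\p{Dom}$-terms that satisfies the conditions on the held edges. By the choice of $d$, the relevant passive edges and teeth are present, which gives one direction. For the other, assign $t_j$ to the part of the strand between the $j$th labeled active edge and the next one. Assign $t_0$ to the part before them all and $t_m$ to the part after them all. The tips of the teeth are pairwise distinct and lie outside the strand, so they can be sent to $\p U$-successors. Send all other variables to $0$.
\end{proof}

\subsection{One Strand}

Suppose that the strand has a tooth. Add $\p{Conf}_{q_0}(c,n,0)$, $\p{Start}(c,c)$ and $\p U(c,0)$ to $\D_n$, where $c$ is a new constant. Besides the number rules and the defining rules, use the following rules for each transition $\delta=(q,1,\p O,q')$, and symmetric rules for the second counter:
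\begin{align*}
\p{Conf}_q(z,x,y)\wedge\p O(a,b)&\to\exists z'.\,\p{Try}_\delta(z,z',x,y,a,b)\\
\p{Try}_\delta(z,z',x,y,a,b)&\to\p{Conf}_{q'}(z',b,y)\\
\p{Try}_\delta(z,z',x,y,a,b)&\to\p E(z,z')\\
\p{Try}_\delta(z,z',x,y,x,b)&\to\p U(z',x).
\end{align*}
Finally, add $\p{Conf}_q(z,x,y)\to\p{Dom}(z)$ for all $q$, and $\p{Conf}_{q_{\mathrm{halt}}}(z,x,y)\to\p{Halt}(z,z)$.

This ruleset is sticky. Mark the second position of $\p U$ and all positions of the fresh predicates. Joins occur only in the rules for $\p U$ and in the defining rules. Only defining rules have marked body positions, and they keep all body variables in their heads.

Each null $z'$ created by the first rule has exactly one $\p{Conf}$-atom and one $\p E$-predecessor $z$. The rule guesses the old counter value $a$, and $z'$ has a $\p U$-successor iff the guess was the term $x$ stored with $z$. Thus the $\p E$-paths from $c$ on which all terms have $\p U$-successors describe runs of $\mathcal M$, and every run arises in this way. By Observation~\ref{obs:wire}, for $W=\p{Start}\cdot\p E^*\cdot\p{Halt}$, the program $\Pi_W$ is entailed iff $\mathcal M$ halts on $n$.

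If there is no tooth, replace the rules for $\p E$ and $\p U$ by
\[
\p{Try}_\delta(z,z',x,y,x,b)\to\p E(z,z')
\]
and its symmetric version. The reduction is correct for the same reason. The ruleset now consists of a joinless part and non-recursive Datalog rules whose head predicates do not occur in that part. Rewriting a query first with the latter and then with the former shows that the ruleset is \fus.

\subsection{Two Strands}

With two disjoint strands, each strand carries one counter. Let $W$ consist of a copy labeled $(\p{In},\p{Zero})$, followed by the labels along any path from $q_0$ to $q_{\mathrm{halt}}$ in the transition graph of $\mathcal M$. A transition is labeled $(\p O,{=})$ or $({=},\p O)$, according to its counter. By Observation~\ref{obs:wire}, the database $\D_n$, the number rules and the defining rules entail $\Pi_W$ iff $\mathcal M$ halts on $n$.

An atom holds at most one edge of each strand, so this ruleset is joinless. In particular it is sticky, and it is \fcs{} if all arities are at most two. For every database, its chase is first-order definable in the chase of the number rules, which has finite treewidth. So the ruleset is \tis.

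Now let the strands be remote. Give $\p{Succ}$, $\p{Zero}$ and $\p{In}$ a third argument $h$, which is $0$ in $\D_n$ and is passed on by the first number rule. In the head of each defining rule, replace every variable outside the strands by $h$; in the atoms of $A$ and $B$, replace all variables. An atom meets at most one strand. So, apart from $h$, there remain at most two variables, and these are consecutive on that strand.

If the occurrence holds a passive or a labeled active edge, use the corresponding relation as the only body atom. Otherwise, include one such rule for each of $\p{In}$, $\p{Succ}$, $\p{Pred}$ and equality. Equality is expressed by identifying the two variables with $x$ and using the body $\p{Succ}(x,y,h)$. We also use this body when fewer than two variables remain.

The new rules are linear. For the fresh predicates, they derive only atoms that the old rules derive. They also suffice for the homomorphism constructed in Observation~\ref{obs:wire}: a halting run has $t_0=t_m=0$ on both strands, so all variables of $A$ and $B$ are sent to $0$. This completes the proof of Theorem~\ref{thm:undec}.

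\section{Deciding Queries over Tree-Like Rulesets}\label{sec:tree}

\begin{theorem}\label{thm:tree}
Entailment is decidable for programs of level at most $2$ under \tis, and for programs of level at most $3$ under \bts.
\end{theorem}

A \emph{$w$-frame} is an instance together with a tree decomposition, viewed as one structure. It has the tree nodes as additional elements, the edge relation of the tree, and $w$ functions that list the bag of each node, possibly with repetitions. Being a $w$-frame is expressible in MSO, and $w$-frames have treewidth at most $w+1$.

\begin{lemma}\label{lem:mso}
\begin{enumerate}
\item For a program of level at most $2$, one can compute an MSO sentence equivalent to it on all instances.
\item For a program of level at most $3$ and any $w$, one can compute an MSO sentence equivalent to it on all $w$-frames.
\end{enumerate}
\end{lemma}

The lemma implies Theorem~\ref{thm:tree}. Entailment of a Datalog query is first-order entailment of $\p{Goal}$, so it is semi-decidable. If the query is not entailed, it fails in every universal model. To semi-decide non-entailment, enumerate all MSO interpretations in colored binary trees, respectively all $w$. For each, use MSO satisfiability to test whether some interpreted structure, respectively some $w$-frame, is a model of $\D$ and $\R$ that violates the query.

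\begin{proof}[Proof of Lemma~\ref{lem:mso}]
Let $L$ be a set of contexts with fixed end predicates. Write $\I\models\sem L(\bar a,\bar b)$ if some context in $L$ maps into $\I$ with upper tuple $\bar a$ and lower tuple $\bar b$. We show by induction on $h$ that $\sem L$ is effectively MSO-definable for every regular $L\subseteq H_h$. In case (2), we prove this for all $w$ at once. The lemma follows by taking for $L$ the set of derivations.

The case $h=0$ is clear. For the step, take an automaton for $L$ whose states determine the current intensional predicate. For a language $K$, let $K_{pq}$ be the set of its words that lead from state $p$ to state $q$. The language $L\cap H_hH_h$ is a finite union of products of languages $(H_h)_{pq}$, so it is handled by quantifying over the middle tuple. It remains to treat $L\cap K^+$, where $K$ is the set of contexts in $H_h$ of one idempotent type. These are pumps with the same parameter positions.

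\smallskip\noindent
\textbf{Small cuts.} A \emph{cut} is a single term in case (1), and a bag in case (2). Either way, it is named by one element of the structure. We claim that for every homomorphism $g$ from some $C\in K$ into $\I$, some cut meets the images of all crossings of $C$.

In case (1), Lemma~\ref{lem:types} shows that $C$ has no two disjoint crossings. By Menger's theorem, a set of at most one variable meets all crossings. In case (2), any two crossings intersect or are adjacent. For each crossing, the nodes whose bags meet its image form a subtree. These finitely many subtrees intersect pairwise, so they have a common node.

\smallskip\noindent
\textbf{Separating the two ends.} Let $\bar a$ and $\bar b$ have the same values $\bar c$ at the parameter positions, and let $s$ be a cut. Form $\I_s$ from two copies of $\I$ by gluing them along $\bar c$ and the terms of $s$. Let $\bar a^1$ denote $\bar a$ in the first copy, and let $\bar b^2$ denote $\bar b$ in the second. Then
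\[
\I\models\sem{K_{pq}}(\bar a,\bar b)\quad\Longleftrightarrow\quad
\I_s\models\sem{K_{pq}}(\bar a^1,\bar b^2)\ \text{ for some cut }s.
\]
From right to left, identify the two copies. From left to right, take a homomorphism $g$ from some $C\in K_{pq}$ and a cut $s$ as in the claim. Delete the variables that $g$ maps to glued terms. Among the remaining variables, send those connected to the upper tuple into the first copy, and all others into the second. No atom is split by this choice. No variable of the lower tuple is sent into the first copy alone, since every crossing has lost a vertex.

In case (2), $\I_s$ carries a $(w+|\bar c|)$-frame: join the two copies of the node $s$ by an edge and add $\bar c$ to all bags. This change is quantifier-free definable from constants. So in both cases the induction hypothesis applies to $\I_s$. By composition, the right-hand side depends, for a given $s$, only on the theories of bounded rank of $(\I,\bar a,s)$ and $(\I,s,\bar b)$, taken with the frame in case (2). We therefore obtain finitely many pairs of MSO formulas such that, for tuples agreeing on the parameter positions,
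\[
\sem{K_{pq}}(\bar a,\bar b)\quad\Longleftrightarrow\quad
\exists s\,\bigvee\nolimits_i\ \alpha_{pqi}(\bar a,s)\wedge\beta_{pqi}(s,\bar b).
\]

\noindent
\textbf{Iterating.} Consider the directed graph on the tuples $(s,p,q,i)$, where $s$ is a cut. It has an edge from $(s,p,q,i)$ to $(s',q,q',i')$ if some $\bar y$, with the values $\bar c$ at the parameter positions, satisfies
\[
\beta_{pqi}(s,\bar y)\wedge\alpha_{qq'i'}(\bar y,s').
\]
Call $(s,p,q,i)$ a source if $p$ is initial and $\alpha_{pqi}(\bar a,s)$ holds. Call it a target if $q$ is accepting and $\beta_{pqi}(s,\bar b)$ holds. Then $\sem{L\cap K^+}(\bar a,\bar b)$ holds iff $\bar a$ and $\bar b$ agree on the parameter positions and some target is reachable from some source. This is expressible in MSO, with one set variable for each triple $(p,q,i)$.
\end{proof}

\section{Deciding Queries over FUS and Sticky Rulesets}\label{sec:sticky}

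\begin{definition}
A \emph{step} over a tuple $\bar x$ of variables is a finite set of atoms over $\bar x$ and two further variables $y,y'$. An \emph{anchored path query} consists of a tuple $\bar x$ of \emph{anchors} and finitely many regular languages of steps over $\bar x$. It holds in $\I$ if there are values $\bar a$ for the anchors such that each of the languages has a \emph{walk}. A walk is a word $\sigma_1\cdots\sigma_n$ of the language, together with terms $z_0,\dots,z_n$ such that $\sigma_j(\bar a,z_{j-1},z_j)\subseteq\I$ for all $j$.
\end{definition}

Every C2RPQ is a finite union of anchored path queries, in which only the first and last step of a walk mention anchors. In general, any step may mention them. For example, one can ask for an $\p E$-path between two marked terms all of whose vertices have one and the same $\p U$-successor.

\begin{theorem}\label{thm:normal}
Every program of level $0$ is effectively equivalent to a union of CQs. The programs of level at most $1$ define, effectively, exactly the finite unions of anchored path queries.
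\end{theorem}

\begin{theorem}\label{thm:sticky}
Entailment of finite unions of anchored path queries is decidable under sticky rulesets.
\end{theorem}

These two theorems supply the remaining parts of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:normal}}

A \emph{round} deletes at most one vertex from each component of a graph.

\begin{lemma}\label{lem:shape}
For a program of level at most $1$, one can compute $d$ such that $d$ rounds turn the Gaifman graph of any context into a disjoint union of paths. At level $0$, one can compute $d$ such that $d$ rounds delete the whole graph.
\end{lemma}
\begin{proof}
The number of rounds needed does not increase under subgraphs or disjoint unions. Let $k$ be the largest number of variables in a clause. Then $k$ rounds suffice for $H_0$. Suppose that $d$ rounds suffice for $H_h$. For a product of two contexts, first delete the middle tuple.

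Now consider $C_1\cdots C_n$, with $n\ge3$ and all $C_i\in H_h$ of one idempotent type. Delete the parameters, the lower tuple of $C_1$, and the upper tuple of $C_n$. We claim that every remaining component lies within three consecutive factors or has maximum degree at most two. A component that lies neither in $C_1$ nor in $C_n$ uses only variables of $C_2,\dots,C_{n-1}$. Suppose that it has a vertex of degree at least three in $C_i$, and a vertex outside $C_{i-1}C_iC_{i+1}$. Then $(C_{i-1},C_i,C_{i+1})$ branches, contrary to Lemma~\ref{lem:types}. At level $0$, no factor has a crossing, so every component even lies within two consecutive factors.

A component of maximum degree two is a path or a cycle, and one round suffices for it. In a component within three factors, delete their four tuples. What remains is a disjoint union of subgraphs of single factors. Thus $d+7k$ rounds suffice for $H_{h+1}$.
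\end{proof}

Let $\Pi$ have level at most $1$. If it has an expansion without atoms, it is always true, so assume otherwise. Let $r$ be the rank of the sentence from Lemma~\ref{lem:mso}(1). View an expansion as an instance over nulls, and let $\J$ be a minimal subset of it that satisfies $\Pi$. An instance satisfies $\Pi$ iff some such $\J$ maps into it.

Let $X$ be a set of terms of $\J$. For a component $K$ of the Gaifman graph of $\J$ without $X$, let $\J_K$ consist of the atoms meeting $K$, with the elements of $X$ named by constants. Distinct components $K,K'$ give distinct rank-$r$ theories. Otherwise we could replace $\J_K$ by a fresh copy of $\J_{K'}$. By composition, the result would satisfy $\Pi$. It would also map into $\J\setminus\J_K$, contradicting minimality.

The number of components is thus bounded in terms of $|X|$. Applying this to each round of Lemma~\ref{lem:shape} yields a computable $N$ with the following property: every $\J$ has a set $X$ of at most $N$ terms whose deletion leaves at most $N$ components, all of them paths. At level $0$ nothing is left. There are then finitely many $\J$ up to isomorphism, and $\Pi$ is equivalent to the union of all CQs with at most $N$ variables that satisfy $\Pi$.

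At level $1$, use $X$ as the anchors. A word of steps \emph{spells} the set of atoms obtained by taking distinct fresh terms $z_0,\dots,z_n$. Each $\J_K$ is spelled by some word, since an atom of $\J_K$ contains at most two vertices of the path $K$, and these are consecutive. The spelled structure is MSO-interpretable in the word. So, by B\"uchi's theorem, the words spelling a structure with the same rank-$r$ theory as $\J_K$ form a regular language $L_K$.

Let $Q_\J$ consist of the languages $L_K$ and a one-step language for the atoms of $\J$ over $X$. Then $\J$ satisfies $Q_\J$. Every instance satisfying $Q_\J$ receives a homomorphism from an instance with the same rank-$r$ theory as $\J$, and so satisfies $\Pi$. Hence $\Pi$ is equivalent to the union of the finitely many queries $Q_\J$. To compute such a union, enumerate the possible sets of atoms over $X$ and lists of at most $N$ theories, and test $\Pi$ on one spelled instance for each.

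Conversely, a program can evaluate the walks of an anchored path query one after another, using clauses
\[
\p P_q(y,\bar x)\leftarrow\p P_{q'}(y',\bar x)\wedge\sigma(\bar x,y,y')
\]
for the transitions $(q,\sigma,q')$ of the automata. The anchors are parameters of every pump $C$, and $\CZ$ is a subgraph of a path. So the level is at most $1$, and the same holds for finite unions. \qed

\subsection{Locality of the Sticky Chase}

We turn to Theorem~\ref{thm:sticky}. A union holds in the chase iff one of its members does. So we fix a single anchored path query $Q$, a database $\D$ and a sticky ruleset $\R$. The chase may have infinite treewidth. We show that a match of $Q$ nevertheless has a description of bounded treewidth whose correctness can be checked locally.

We may assume that each rule has at most one existential variable. Otherwise, introduce these variables one at a time, through fresh predicates that retain the universal head variables and the variables introduced so far. Mark a new position iff its variable occurs at a marked position of the original head. This preserves stickiness and entailment.

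The terms of the chase are now linearly ordered by age, with the constants coming first in any order. The \emph{birth atom} $B(t)$ of a null $t$ is the atom created together with $t$. Its other terms are older than $t$. The next observation is the characteristic property of sticky rules \citep{CGP12,OR24}.

\begin{observation}\label{obs:stick}
If a null $t$ occurs in an atom $\alpha$ of the chase, then every term at a marked position of $B(t)$ occurs at a marked position of $\alpha$.
\end{observation}
\begin{proof}
Either $\alpha=B(t)$, or $\alpha$ is derived from an earlier atom containing $t$. Terms at marked positions of that atom pass to marked positions of $\alpha$.
\end{proof}

A \emph{pattern} is an atom that may contain a wildcard $*$. Each occurrence of $*$ stands for its own existentially quantified variable. For a set $Z$ of nulls, $\alpha/Z$ is obtained from $\alpha$ by replacing all nulls outside $Z$ by $*$. If $b$ assigns patterns to nulls and $Z$ is finite, let
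\[
b[Z]=\D\cup\{\,b(t)/Z\mid t\in Z\,\}.
\]
We write $b[Z]\vdash\psi$ if $b[Z]$ and $\R$ logically imply $\psi$, where the members of $Z$ are read as constants that need not be distinct. For a CQ $\psi$, this is CQ entailment under $\R$ and hence decidable.

\begin{lemma}\label{lem:local}
Let $Z$ be a finite set of nulls of the chase.
\begin{enumerate}
\item If all nulls at marked positions of a chase atom $\alpha$ lie in $Z$, then $B[Z]\vdash\alpha/Z$.
\item If $t\notin Z$ and all nulls at marked positions of $B(t)$ lie in $Z\cup\{t\}$, then $B[Z]\vdash\exists t.\,B(t)/(Z\cup\{t\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the time at which the atom is created. Statement (1) is trivial if $\alpha\in\D$ or if $\alpha=B(t)$ for some $t\in Z$. In all other cases of (1) and (2), consider the rule application that creates the atom. It creates no member of $Z$. By stickiness, it maps all join variables, and all variables at marked body positions, to constants or into $Z$.

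By induction, $B[Z]\vdash\gamma/Z$ for each matched body atom $\gamma$. A variable whose value is replaced by $*$ occurs only once in the body. So, in any model of $B[Z]$ and $\R$, these atoms combine to a match of the body that retains the values in $Z$ and the constants. The head of the rule then gives the claim.
\end{proof}

\subsection{Scaffolds}

\begin{definition}
A \emph{scaffold} is a finite set $N$ of nulls together with, for each $t\in N$, a pattern $b(t)$ over $N$ and the constants of $\D$ that contains $t$. Writing $Z_t$ for the set of the other nulls in $b(t)$, we require that
\begin{enumerate}
\item the relation $t'\in Z_t$ is acyclic, and
\item $b[Z_t]\vdash\exists t.\,b(t)$ for every $t\in N$.
\end{enumerate}
The instance $\I_b$ consists of all atoms $\alpha$ over $N$ and the constants of $\D$ such that $b[Z]\vdash\alpha$, where $Z$ is the set of nulls in $\alpha$. The \emph{treewidth} of the scaffold is that of the graph on $N$ joining nulls that occur in a common pattern.
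\end{definition}

\begin{lemma}\label{lem:sound}
If $\I_b\models Q$ for some scaffold, then $\D,\R\models Q$.
\end{lemma}
\begin{proof}
Take a model of $\D$ and $\R$. Following the acyclic order, choose a value for each $t\in N$ that makes $b(t)$ true. This is possible because the earlier choices make $b[Z_t]$ true. In the end every $b[Z]$ is true, so the chosen values define a homomorphism from $\I_b$ into the model.
\end{proof}

\begin{lemma}\label{lem:complete}
One can compute $w$ such that, if $\D,\R\models Q$, then $\I_b\models Q$ for some scaffold of treewidth at most $w$.
\end{lemma}
\begin{proof}
Fix a match of $Q$ in the chase whose walks have the least total length, together with accepting runs of automata for the languages. If an anchor, or a position of a walk, is mentioned by no atom of the chosen steps, change its value to a constant. By minimality, no walk visits the same term twice in the same state.

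Let $A$ consist of the values of the anchors and the constants of $\D$. Let $V$ consist of $A$ and the terms in the birth atoms of the nulls in $A$. The size of $V$ has a computable bound. So does the number of positions with a value in $V$, and hence so does the number $m$ of maximal stretches of the walks that avoid $V$.

\smallskip\noindent
\textbf{The graph of the match.} Let $G$ have as vertices the elements of $V$ and the positions whose values are not in $V$. A position with a value in $V$ is identified with that value. Join any two elements of $V$, and join consecutive positions of each walk. Write $\val(u)$ for the term at a vertex $u$.

Let $K(u)$ be the component of $u$ in the subgraph of vertices whose values are at least as young as $\val(u)$. Let $\partial(u)$ be the set of vertices outside $K(u)$ that are adjacent to it. Their values are older than $\val(u)$. Put $U(u)=\partial(u)\cup A$.

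If $K(u)$ avoids $V$, it is a subpath of one stretch. Otherwise, it meets each stretch in an initial and a final segment. In both cases,
\[
|U(u)|\le 2m+|V|.
\]
Let $w$ be a computable bound on this number.

Write $u\sim u'$ if $\val(u)=\val(u')$ and $K(u)=K(u')$. We need the following property.
\begin{itemize}
\item[$(\ast)$] Let $u_1,u_2\in\{u\}\cup U(u)$. If their values are equal, then $u_1\sim u_2$. If $\val(u_2)$ is older than $\val(u_1)$ and $u_1\notin A$, then $u_2\in U(u_1)$.
\end{itemize}
If $u_1$ or $u_2$ lies in $A$, this is immediate, since only one vertex has a given value in $V$. Otherwise, assume that $\val(u_1)$ is at least as young as $\val(u_2)$. The set $K(u)\cup\{u_1\}$ is connected, and all its values are at least as young as $\val(u_1)$. So it lies in $K(u_1)$. The vertex $u_2$ belongs to $K(u)$ or is adjacent to it. Hence $u_2$ lies in $K(u_1)$ if the values are equal, and in $\partial(u_1)$ if they are not.

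\smallskip\noindent
\textbf{The scaffold.} Let $N$ be the set of $\sim$-classes of vertices whose values are nulls. Obtain $b([u])$ from $B(\val(u))$ as follows. Replace each null that is the value of some $u'\in\{u\}\cup U(u)$ by $[u']$, and every other null by $*$. This is well defined by $(\ast)$. We claim:
\begin{itemize}
\item[$(\ast\ast)$] If $Z\subseteq N$ consists of classes of vertices in $\{u\}\cup U(u)$, then $\val$ is injective on $Z$ and turns $b[Z]$ into $B[\val(Z)]$.
\end{itemize}
Injectivity follows from $(\ast)$. For the rest, let $u_1,u_2$ be two of these vertices such that $\val(u_2)\ne\val(u_1)$ and $\val(u_2)$ occurs in $B(\val(u_1))$. We must show that $u_2\in U(u_1)$. Note that $\val(u_2)$ is the older value. If $u_1\notin A$, apply $(\ast)$. If $u_1\in A$, then $u_2\in V$, so $u_2$ is adjacent to $u_1$.

The first scaffold condition holds because of the age order. For the second, let $t=\val(u)$, and let $t'\neq t$ be a null at a marked position of $B(t)$. We show that $t'$ lies in $A$ or is the value of a neighbor of $u$.
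\begin{itemize}
\item If $u\in V$, then $t$ occurs in the birth atom of a null in $A$. By Observation~\ref{obs:stick}, so does $t'$. Thus $t'\in V$.
\item If $u\notin V$, then $t$ occurs in an atom of a step next to the position $u$. Again $t'$ occurs in that atom, whose other terms are values of anchors or of a neighbor of $u$.
\end{itemize}
Since $t'$ is older than $t$, it is the value of a vertex in $U(u)$. The second condition now follows from Lemma~\ref{lem:local}(2) and $(\ast\ast)$.

\smallskip\noindent
\textbf{The query holds.} Consider a step between vertices $u$ and $u'$, where $\val(u)$ is at least as young as $\val(u')$. Then $u'\sim u$ or $u'\in\partial(u)$. Take an atom of this step and replace its nulls by the corresponding classes. The resulting set of classes satisfies the hypothesis of $(\ast\ast)$. By Lemma~\ref{lem:local}(1), the atom belongs to $\I_b$. Hence all walks exist in $\I_b$, and $\I_b\models Q$.

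\smallskip\noindent
\textbf{The treewidth.} Join each $[u]\in N$ to the other members of $N$ that are classes of vertices in $U(u)$. By $(\ast)$, these classes form a clique together with $[u]$. So the resulting graph contains the graph of the scaffold. Eliminate the classes outside $A$ from the youngest to the oldest, and then those in $A$. When $[u]$ is eliminated, its remaining neighbors are classes of vertices in $U(u)$. They form a clique of size at most $w$, so the treewidth is at most $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sticky}]
Encode a scaffold as a finite structure on $N$ and the constants of $\D$. Use one relation for each shape of pattern, holding the tuple of nulls of $b(t)$ with $t$ first. For tuples $Z$ no longer than the maximal arity, there are finitely many possibilities for $b[Z]$ up to renaming, and each is first-order definable. Since $\vdash$ is decidable, we can compute first-order formulas for the second scaffold condition and for the relations of $\I_b$.

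Acyclicity and $Q$ are expressible in MSO. So we can compute an MSO sentence stating that a structure encodes a scaffold with $\I_b\models Q$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $Q$ is entailed iff this sentence has a finite model of treewidth at most $w$. This is decidable.
\end{proof}

Together with Example~\ref{ex} and Theorem~\ref{thm:undec}, we obtain:

\begin{corollary}
Under sticky rulesets, entailment of unions of C2RPQs is decidable. Entailment of nested RPQs, and of RPQs over ternary predicates, is undecidable even for a fixed query and a fixed ruleset.
\end{corollary}

\section{Conclusion}

We determined which refinement-closed fragments of linear Datalog have decidable entailment under four central classes of existential rules. The answer can be read off the graphs that the recursion builds, once its parameters are removed. Finite unification sets tolerate no strand. Sticky rulesets tolerate one strand with nothing attached to it. Tree-interpretable rulesets tolerate strands that pairwise intersect, and bounded-treewidth sets tolerate strands that pairwise intersect or are adjacent.

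Our results leave several questions unanswered:
\begin{itemize}
\item Is there a similar classification for nonlinear programs? Our upper bounds use that derivations are words.
\item What is the complexity at the permitted levels? Our algorithms pass through MSO and give no elementary bounds.
\item Which individual queries have decidable entailment under sticky rulesets, when closure under refinement is not required?
\item Is entailment of anchored path queries under sticky rulesets decidable over finite models?
\end{itemize}

\end{document}
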